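# A Multilevel Control Reduced Interior Point Method with a Convergence Rate Independent of the Regularization Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear-quadratic elliptic optimal control problems on a bounded $C^2$ domain in $\mathbb R^d$, with distributed control, box constraints, and a regularization parameter $\alpha\in[0,1]$. The short step method of Weiser, Gänzler, and Schiela is known to converge linearly if the barrier parameter $\mu$ is reduced by a relative amount of order $\alpha^{5/2}$ per step. We replace its Newton step by a simplified one, followed by a nonlinear multilevel correction. State and adjoint then converge linearly in $L^2$, with a reduction factor and a solver tolerance that depend neither on $\alpha$ nor on the desired state. The case $\alpha=0$ is included, and no strict complementarity or bang-bang condition is required. Each step takes one inexact linear PDE solve, $(\alpha+\mu)^{-o(1)}$ integration sweeps over the domain, and $(\alpha+\mu)^{-d/4-o(1)}$ further operations. Integration and arithmetic are assumed to be exact.

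**AMS MSC 2020:** 90C51, 49M15, 65N55

**Keywords:** interior point methods in function space, optimal control, multilevel methods, bang-bang control

## 1 Introduction

In many control constrained problems the control cost serves only as a regularization, and its weight $\alpha$ is tiny or zero. The optimal control is then a nearly discontinuous function of the adjoint state, and linearizations of the optimality system are reliable only in very small neighborhoods.

Weiser, Gänzler, and Schiela [21] combined a primal interior point method with the pointwise elimination of the control proposed by Hinze [8]. Their main result [21, Theorem 3.4] is the linear convergence of an inexact short step method in function space. In that theorem, both the radius of the neighborhood of the central path and the admissible relative reduction of the barrier parameter are proportional to $\alpha^{5/2}$. The resulting bound on the number of steps for accuracy $\varepsilon$ is at best of order $\alpha^{-5/2}\log(1/\varepsilon)$, and $\alpha=0$ is excluded. For comparison, the hyperthermia example in [21] has $\alpha=10^{-12}$.

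Later work on Newton type methods has concentrated on the asymptotic speed for fixed $\alpha>0$. Schiela and Weiser [15] obtained superlinear convergence of the control reduced method under a nondegeneracy condition; see [19] for primal-dual methods. Semismooth Newton methods converge superlinearly as well [7] and can be globalized by means of the dual functional [9, 20]. These results do not bound the number of steps uniformly in $\alpha$.

For arbitrary data, accelerated gradient methods need $\mathcal O(\alpha^{-1/2}\log(1/\varepsilon))$ steps, or $\mathcal O(\varepsilon^{-1/2})$ steps if $\alpha=0$ [1, 13]. Conditional gradient methods can converge linearly for $\alpha=0$ under a growth condition of bang-bang type [5]. After discretization, general interior point bounds involve a power of the number of unknowns [11]. The cutting plane method of [4] needs only a nearly linear number of evaluations of local terms, but gives no such bound for its remaining arithmetic.

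Here we remove $\alpha$ from the parameters of the convergence theorem of [21]. To this end we simplify the Jacobian, measure errors in a weighted $L^2$-norm familiar from robust preconditioning [16], and add a finite dimensional correction that resolves all scales down to $(\alpha+\mu)^{1/4}$. The main issue is the cost of this correction, since a nonlinear problem on so fine a mesh has the same difficulties as the original one. We show that its cost exceeds that of one assembly on this mesh by a factor that grows more slowly than any power of $1/(\alpha+\mu)$. We are not aware of an earlier bound of this kind for arbitrary data.

The correction belongs to the family of nonlinear subspace corrections, see Tai and Xu [18], Tai [17], and, for fourth order problems, Park [14]. It uses multilevel splittings [3], partitions of unity [12], and a weight function for the boundary condition [10]. In contrast to the usual subspace corrections, all levels enter the nonlinear term together. Jensen's inequality is used to decouple overlapping patches. The coupling that remains has the form of a shallow tree and can be resolved by nested minimization, as in nonserial dynamic programming [2].

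Section 2 introduces the problem and a measure of proximity to the central path. The multilevel correction is constructed in Section 3. Section 4 contains the pathfollowing method and the main result, Theorem 4.4. In Section 5 we show that the linear systems can be solved accurately enough by standard finite elements.

## 2 Elimination of controls

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded $C^2$ domain. Let $Ly=-\operatorname{div}(a\nabla y)+by$, where $a$ is Lipschitz continuous, symmetric, and uniformly positive definite, and $0\le b\in L^\infty$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2$. The operator $L$ is an isomorphism from $X=H^2\cap H_0^1$ onto $L^2$ [6, Theorems 8.3 and 8.12], and we set $S=L^{-1}$. For $y_d\in L^2$ and $0\le\alpha\le1$ we consider

$$\min_{u\in L^2}\ j(u)=\frac12\|Su-y_d\|^2+\frac\alpha2\|u\|^2\quad\text{subject to}\quad -1\le u\le1. \tag{1}$$

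Since $S$ is injective, there is a unique solution $u_0$. Its state and adjoint are $y_0=Su_0$ and $\lambda_0=S(y_d-y_0)$, and we put $v(0)=(y_0,\lambda_0)$. Throughout, $c$ is a generic constant that depends only on $\Omega$ and $L$.

For $0<\mu\le1$ let

$$\beta(u)=-\log(1-u^2),\qquad \phi_\mu(\lambda)=\max_{|u|<1}\Big(\lambda u-\frac\alpha2u^2-\mu\beta(u)\Big),\qquad \nu=\alpha+2\mu .$$

The maximizer $u(\lambda;\mu)=\phi_\mu'(\lambda)$ is the solution of $\lambda=\alpha u+\mu\beta'(u)$. From $\beta''\ge2$ we get

$$0<\phi_\mu''\le1/\nu. \tag{2}$$

As in [21], the central path is defined for $v=(y,\lambda)$ by

$$F(v;\mu)=\begin{bmatrix}y-y_d+L\lambda\\ Ly-u(\lambda;\mu)\end{bmatrix}=0. \tag{3}$$

We will use its variational description. On $Z=L^2\times L^2$ define

$$\|v\|_\mu^2=\|y\|^2+\frac1\nu\|\lambda\|^2,\qquad E_\mu(v)=\frac12\|y\|^2+\int_\Omega\phi_\mu(\lambda).$$

With respect to this norm, the gradient $\nabla E_\mu(v)=(y,\nu u(\lambda;\mu))$ is Lipschitz continuous with constant 1. Let $T\xi=(-L\xi,\xi)$. The first equation in (3) describes the closed affine subspace $\mathcal A=(y_d,0)+TX$, on which $E_\mu$ is strongly convex. The second equation says that $\nabla E_\mu(v)\perp TX$. Hence (3) has a unique solution $v(\mu)=(y_\mu,\lambda_\mu)$, the minimizer of $E_\mu$ on $\mathcal A$. We write $u_\mu=u(\lambda_\mu;\mu)$.

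Inexact iterates do not lie in $\mathcal A$. We therefore measure proximity by

$$N_\mu(v)^2=2\big(E_\mu(v)-E_\mu(v(\mu))-\langle\nabla E_\mu(v(\mu)),v-v(\mu)\rangle_\mu\big),$$

and set $g(v)=\nabla E_\mu(v)-\nabla E_\mu(v(\mu))$. If $\Pi$ denotes the $\langle\cdot,\cdot\rangle_\mu$-orthogonal projector onto $TX$, then $\Pi g=\Pi\nabla E_\mu$.

**Lemma 2.1.** *For all $v,z\in Z$ and $\xi\in X$,*

$$\|g(v)\|_\mu^2=\|y-y_\mu\|^2+\nu\|u(\lambda;\mu)-u_\mu\|^2\le N_\mu(v)^2, \tag{4}$$

$$N_\mu(v+z)\le N_\mu(v)+\|z\|_\mu, \tag{5}$$

$$N_\mu(v+T\xi)^2-N_\mu(v)^2=2\big(E_\mu(v+T\xi)-E_\mu(v)\big). \tag{6}$$

*Proof.* Convexity and (2) give

$$0\le N_\mu(v+z)^2\le N_\mu(v)^2+2\langle g(v),z\rangle_\mu+\|z\|_\mu^2. \tag{7}$$

The choice $z=-g(v)$ yields (4), and inserting (4) into (7) yields (5). Identity (6) follows from $\nabla E_\mu(v(\mu))\perp TX$. ∎

**Lemma 2.2.** *The central path satisfies*

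$$\|y_\mu-y_0\|^2+\alpha\|u_\mu-u_0\|^2\le\mu|\Omega|. \tag{8}$$

*Moreover, for $v\in\mathcal A$ and $3/4\le\sigma\le1$,*

$$(2-1/\sigma)\,N_{\sigma\mu}(v)^2\le N_\mu(v)^2+6(1-\sigma)\mu|\Omega|. \tag{9}$$

*Proof.* For $u=u(\lambda;\mu)$ we have pointwise

$$(\lambda-\alpha u)(u_0-u)=\mu\,\frac{2u(u_0-u)}{1-u^2}\le\mu. \tag{10}$$

We integrate this for $\lambda=\lambda_\mu$ and add the optimality condition $\langle\lambda_0-\alpha u_0,u_\mu-u_0\rangle\le0$. Since $\lambda_\mu-\lambda_0=SS(u_0-u_\mu)$, this gives (8).

Now let $\bar\mu=\sigma\mu$. By the definition of $\phi_\mu$, for all $t\in\mathbb R$,

$$(\mu-\bar\mu)\beta(u(t;\mu))\le\phi_{\bar\mu}(t)-\phi_\mu(t)\le(\mu-\bar\mu)\beta(u(t;\bar\mu)).$$

For $t>0$ we have $0<u(t;\mu)\le u(t;\bar\mu)$, and therefore $\mu\beta'(u(t;\mu))\ge\bar\mu\beta'(u(t;\bar\mu))$. As $\beta'(u)=2ue^{\beta(u)}$, it follows that

$$\beta(u(t;\mu))\ge\beta(u(t;\bar\mu))+\log\sigma .$$

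By symmetry this holds for all $t$. Put $u=u(\lambda;\bar\mu)$. Using (6), $E_\mu(v(\bar\mu))\ge E_\mu(v(\mu))$, and $\log\sigma\ge-1$, we obtain

$$\tfrac12N_{\bar\mu}(v)^2=E_{\bar\mu}(v)-E_{\bar\mu}(v(\bar\mu))\le\tfrac12N_\mu(v)^2+(\mu-\bar\mu)\int_\Omega\big(\beta(u)-\beta(u_{\bar\mu})+1\big).$$

To bound the integral, let $x_\pm=(1\pm u_{\bar\mu})/(1\pm u)$. Conjugacy and $x\ge2\log x$ give

$$\begin{aligned}\phi_{\bar\mu}(\lambda)-\phi_{\bar\mu}(\lambda_{\bar\mu})-u_{\bar\mu}(\lambda-\lambda_{\bar\mu})
&=\frac\alpha2(u-u_{\bar\mu})^2+\bar\mu\sum_\pm(x_\pm-1-\log x_\pm)\\
&\ge\bar\mu\big(\beta(u)-\beta(u_{\bar\mu})-2\big).\end{aligned}$$

The integral is thus at most $N_{\bar\mu}(v)^2/(2\bar\mu)+3|\Omega|$, which proves (9). ∎

## 3 A multilevel correction

In this section $\mu$ and $w=(y,\lambda)\in Z$ are fixed. We look for a direction in $TX$ that decreases $E_\mu$ and can be computed without solving a PDE. The construction uses the parameters

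$$\ell=3+\log\frac3\nu,\quad m=\Big\lceil\sqrt{\ell/\log\ell}\,\Big\rceil,\quad R=\Big(\frac3\nu\Big)^{1/(4m)},\quad K=\lceil4^{dm}m^5R^4\rceil \tag{11}$$

and the scales $H_j=R^{-j}$. Note that $R\ge1$, $H_0=1$, and $H_m^4=\nu/3$.

### 3.1 A tree of local spaces

Fix a nonnegative $\chi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. Fix also $\omega\in C^2(\bar\Omega)$, positive in $\Omega$ and equal to the distance from $\partial\Omega$ near the boundary [6, Lemma 14.16].

The cubes of level $j=1,\dots,m$ are those sets $Q=H_j(i+(-1,1)^d)$, $i\in\mathbb Z^d$, that meet $\Omega$. They carry the cutoff functions $\chi_Q(x)=\chi(x/H_j-i)$. A *chain* of length $|\pi|=j\le m$ is a tuple $\pi=(Q_1,\dots,Q_j)$ of cubes of levels $1,\dots,j$ such that

$$U_\pi=Q_1\cap\dots\cap Q_j\cap\Omega\ne\emptyset .$$

We set $\chi_\pi=\chi_{Q_1}\cdots\chi_{Q_j}$ and write $\pi'\preceq\pi$ if $\pi'$ is an initial segment of $\pi$. With this order the chains form a forest. The following facts are immediate on $\Omega$:

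- Each point lies in $U_\pi$ for at most $2^{dj}$ chains of length $j$, hence for fewer than $2^{dm+1}$ chains in total.
- The functions $\chi_\pi$ with $|\pi|=m$ sum to one. Those with $\pi\succeq\pi'$ sum to $\chi_{\pi'}$, and those with last cube $Q$ sum to $\chi_Q$.
- A cube of level $j$ is the last member of at most $4^{d(j-1)}$ chains.

Let $P_\pi$ be the space of functions on $U_\pi$ spanned by $1,x_1,\dots,x_d,\omega$ if some cube of $\pi$ is contained in $\Omega$, and by $\omega$ alone otherwise. In both cases $\chi_\pi P_\pi\subset X$. The product $P=\prod_\pi P_\pi$ has dimension

$$n\le c^m\nu^{-d/4}. \tag{12}$$

For $p=(p_\pi)\in P$ we define a Euclidean norm, a global function, and local functions by

$$|p|^2=2^{dm+2}\sum_\pi\Big(\|L(\chi_\pi p_\pi)\|^2+\|p_\pi\|_{L^2(U_\pi)}^2\Big),\qquad Bp=\sum_\pi\chi_\pi p_\pi,\qquad B_\pi p=\sum_{\pi'\preceq\pi}p_{\pi'} .$$

The correction will be an approximate minimizer of $M=f+\Phi$, where

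$$f(p)=\frac12\|y-LBp\|^2,\qquad\Phi(p)=\sum_{|\pi|=m}\int_{U_\pi}\chi_\pi\,\phi_\mu(\lambda+B_\pi p).$$

Each term of $\Phi$ involves all levels, but only one path of the forest.

**Lemma 3.1.** *For all $p\in P$ we have $E_\mu(w+TBp)\le M(p)$ and $\|LBp\|^2\le\frac12|p|^2$. The function $\Phi$ is convex, and its gradient has Lipschitz constant $1/\nu$.*

*Proof.* Since $Bp=\sum_{|\pi|=m}\chi_\pi B_\pi p$, the first claim is Jensen's inequality. The second follows from the Cauchy–Schwarz inequality, because fewer than $2^{dm+1}$ of the functions $L(\chi_\pi p_\pi)$ are nonzero at any point. By (2), the second derivative of $\Phi$ in direction $p$ is nonnegative and at most

$$\frac1\nu\sum_{|\pi|=m}\int\chi_\pi(B_\pi p)^2\le\frac m\nu\sum_\pi\int\chi_\pi p_\pi^2\le\frac{|p|^2}\nu. \qquad∎$$

The next lemma shows that $M$ detects every descent direction of $E_\mu$, up to a term involving the projected gradient at $w$.

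**Lemma 3.2.** *For every $\xi\in X$ there is a $p\in P$ with $|p|^2\le cK\|L\xi\|^2$ such that, for $0\le t\le1/2$,*

$$M(tp)\le(1-t)E_\mu(w)+tE_\mu(w+T\xi)+ct\,\|\Pi g(w)\|_\mu\|L\xi\|+ct^2\|L\xi\|^2 .$$

*Proof.* (i) *Local approximation.* Let $\|z\|_{j,U}^2=\sum_{i=0}^2H_j^{2i-4}\|D^iz\|_{L^2(U)}^2$. We claim that for the cubes $Q$ of level $j$ there are functions $q_Q$, affine if $Q\subset\Omega$ and multiples of $\omega$ otherwise, with

$$\sum_Q\|\xi-q_Q\|_{j,Q\cap\Omega}^2\le c\|\xi\|_{H^2}^2\le c\|L\xi\|^2. \tag{13}$$

By finite overlap it suffices to bound each term by $c\|\xi\|^2_{H^2(Q^*\cap\Omega)}$, where $Q^*$ is $Q$ enlarged by a fixed factor. For $Q\subset\Omega$ this is the Bramble–Hilbert lemma.

Otherwise $Q$ contains a boundary point. If $H_j$ exceeds a fixed threshold depending on $\Omega$, we take $q_Q=0$. Below this threshold, the tangential coordinates at the boundary point together with $\omega$ form a $C^2$ chart with uniform bounds. It maps $Q\cap\Omega$ into a half cube of size $cH_j$ whose preimage lies in $Q^*\cap\Omega$. The transformed function $\tilde\xi$ vanishes on the face $\tilde x_d=0$, and the only affine functions with this property are the multiples of $\tilde x_d$. By compactness,

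$$\inf_{s\in\mathbb R}\|\tilde\xi-s\tilde x_d\|_{H^2}\le c\|D^2\tilde\xi\|_{L^2}$$

holds for such functions on the unit half cube. Scaling and transforming back proves (13).

(ii) *Choice of $p$.* For $\pi=(Q_1,\dots,Q_j)$ put $p_\pi=q_{Q_j}-q_{Q_{j-1}}\in P_\pi$, where $q_{Q_0}=0$. Since $|D^i\chi_\pi|\le c(m/H_j)^i$ for $i\le2$,

$$\|L(\chi_\pi p_\pi)\|^2+\|p_\pi\|_{L^2(U_\pi)}^2\le cm^4\Big(\|\xi-q_{Q_j}\|_{j,U_\pi}^2+R^4\|\xi-q_{Q_{j-1}}\|_{j-1,U_\pi}^2\Big).$$

We sum over the chains of length $j$, which overlap at most $2^{dm}$ times, and then over $j$. With (13) this gives $|p|^2\le c\,4^{dm}m^5R^4\|L\xi\|^2\le cK\|L\xi\|^2$.

(iii) *Value of $M$.* From now on $Q$ runs through the cubes of level $m$. By telescoping, $B_\pi p=q_Q$ if $\pi$ ends in $Q$. Hence

$$Bp=\sum_Q\chi_Qq_Q,\qquad\Phi(tp)=\sum_Q\int_\Omega\chi_Q\,\phi_\mu(\lambda+tq_Q).$$

Put $\eta_Q=q_Q-\xi$ and $\eta=\sum_Q\chi_Q\eta_Q=Bp-\xi\in X$. By (13) and $H_m^4=\nu/3$,

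$$\|T\eta\|_\mu^2\le\|L\eta\|^2+\frac1\nu\sum_Q\int_\Omega\chi_Q\eta_Q^2\le c\|L\xi\|^2. \tag{14}$$

With $\tau=t/(1-t)\le2t$ we have $tq_Q=t\xi+(1-t)\tau\eta_Q$. Convexity yields

$$M(tp)\le tE_\mu(w+T\xi)+(1-t)\Big[\frac12\|y-\tau L\eta\|^2+\sum_Q\int_\Omega\chi_Q\,\phi_\mu(\lambda+\tau\eta_Q)\Big].$$

By (2) and (14), the bracket is at most $E_\mu(w)+\tau\langle\nabla E_\mu(w),T\eta\rangle_\mu+c\tau^2\|L\xi\|^2$. The scalar product equals $\langle\Pi g(w),T\eta\rangle_\mu$, and another application of (14) completes the proof. ∎

### 3.2 Minimization on the tree

We say that $G:\mathbb R^n\to\mathbb R$ has *height* $D$ if its variables can be arranged in a rooted forest such that every path from a root to a leaf has at most $D$ nodes, and $G$ is a sum of functions that each depend only on the variables of one such path.

**Lemma 3.3.** *Let $G$ have height $D$, let $G-\frac12|\cdot|^2$ be convex, and let $\nabla G$ have Lipschitz constant $\Lambda\ge1$. Denote the minimizer by $p^*$. Given $\bar p\in\mathbb R^n$ and $0<\epsilon\le1$, a point $p$ with $|p-p^*|\le\epsilon|\nabla G(\bar p)|$ can be computed with at most*

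$$2\Big(2+\log_2\frac{(8\Lambda^3n)^D}\epsilon\Big)^D$$

*evaluations of $\nabla G$ and $\mathcal O(n)$ further operations per evaluation.*

*Proof.* We use induction on $D$. For $D=0$ there are no variables. Let $D\ge1$, assume $\bar p=0$, and evaluate $r=|\nabla G(0)|$, so that $|p^*|\le r$.

Write $p=(s,z)$, where $s$ collects the root variables. The function $G(s,\cdot)$ has height $D-1$, and its minimizer $z(s)$ is $\Lambda$-Lipschitz in $s$. The reduced function $G(s,z(s))$ is strongly convex with modulus 1. It is a sum of functions of the single variables $s_i$, since different trees are not coupled. Thus $\zeta_i(s_i)=\partial_{s_i}G(s,z(s))$ increases with slope at least 1 and vanishes at $s_i^*$.

Put $\epsilon'=\epsilon/(8\Lambda^3n)$. If all $|s_i|\le r$, then $|\nabla_zG(s,0)|\le2\Lambda\sqrt n\,r$. The method for height $D-1$ with tolerance $\epsilon'$ therefore returns a $\tilde z$ with

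$$|\tilde z-z(s)|\le2\Lambda\sqrt n\,\epsilon'r,\qquad|\partial_{s_i}G(s,\tilde z)-\zeta_i(s_i)|\le e:=2\Lambda^2\sqrt n\,\epsilon'r .$$

We now bisect for all roots simultaneously, starting from the intervals $[-r,r]$. In each round we compute $\tilde z$ for the vector $s$ of midpoints. We keep the left half of the $i$-th interval if $\partial_{s_i}G(s,\tilde z)>0$, and the right half otherwise. By the slope bound, $s_i^*$ stays within distance $e$ of its interval.

After $I=\lceil\log_2(1/\epsilon')\rceil$ rounds the midpoints satisfy $|s-s^*|\le\sqrt n(e+\epsilon'r)\le3\Lambda^2n\epsilon'r$. Computing $\tilde z$ once more, we arrive at

$$|(s,\tilde z)-p^*|\le(1+\Lambda)|s-s^*|+2\Lambda\sqrt n\,\epsilon'r\le\epsilon r .$$

The numbers $A_D$ of evaluations obey $A_0=0$ and $A_D+2\le(I+1)(A_{D-1}+2)$. No tolerance in the recursion is smaller than $\epsilon/(8\Lambda^3n)^D$, which gives the bound. ∎

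Choose an orthonormal basis in each $P_\pi$ and arrange its at most $d+2$ coordinates in a row. Then $\Phi$ has height $(d+2)m$, and Lemma 3.3 applies to the subproblems of the following proximal gradient iteration.

**Algorithm 3.4** (multilevel correction of $w$).

set $p^0=0$, $\Lambda=1+1/\nu$, and $\epsilon=1/(4\Lambda^2K)$

For $i=0,\dots,K-1$

- let $G_i(p)=f(p^i)+\nabla f(p^i)\cdot(p-p^i)+\frac12|p-p^i|^2+\Phi(p)$
- compute $p^{i+1}$ by applying Lemma 3.3 to $G_i$ with $\bar p=p^i$

return $C_\mu(w)=w+TBp^K$

**Lemma 3.5.** *For all $\xi\in X$ and $0\le t\le1/2$,*

$$N_\mu(C_\mu(w))^2\le(1-t)N_\mu(w)^2+tN_\mu(w+T\xi)^2+ct\,\|\Pi g(w)\|_\mu\|L\xi\|+ct^2\|L\xi\|^2 .$$

*Proof.* We adapt the standard argument for proximal gradient methods [1]. Let $p^*$ minimize $G_i$ and put $d_i=|p^{i+1}-p^i|$. From $|p^{i+1}-p^*|\le\epsilon\Lambda|p^i-p^*|$ and $\epsilon\Lambda\le1/2$ we get $|p^i-p^*|\le2d_i$. Hence

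$$|\nabla G_i(p^{i+1})|\le2\epsilon\Lambda^2d_i=\frac{d_i}{2K}.$$

By Lemma 3.1,

$$M(p)+\tfrac14|p-p^i|^2\le G_i(p)\le M(p)+\tfrac12|p-p^i|^2 .$$

Together with the strong convexity of $G_i$, this gives for every $p\in P$

$$\begin{aligned}M(p^{i+1})-M(p)&\le\tfrac12|p-p^i|^2-\tfrac12|p-p^{i+1}|^2+\frac{d_i}{2K}|p-p^{i+1}|-\tfrac14d_i^2\\
&\le\tfrac12|p-p^i|^2-\tfrac12(1-1/K)|p-p^{i+1}|^2 .\end{aligned}$$

Taking $p=p^i$ shows that $M(p^i)$ is nonincreasing. We multiply by $(1-1/K)^i$ and sum over $i$. The right hand side telescopes and the weights add up to at least $K/2$, so that

$$M(p^K)\le M(p)+|p|^2/K\qquad\text{for all }p\in P .$$

It remains to insert the point $tp$ from Lemma 3.2 and to use $E_\mu(C_\mu(w))\le M(p^K)$ and (6). ∎

### 3.3 Computational effort

Algorithm 3.4 consists of integrations and finite dimensional arithmetic, both of which we take to be exact. As one *operation* we count:

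- an arithmetic operation or comparison;
- a test whether a box meets $\Omega$ or lies in $\Omega$;
- a point evaluation of $u(\cdot;\mu)$, of $w$, of the coefficients of $L$, or of $\chi$ and $\omega$, including the derivatives of $a$, $\chi$, and $\omega$ that occur.

A collection of integrals costs $s$ *sweeps* if at every $x\in\Omega$ at most $s$ operations suffice to evaluate all integrands that are nonzero there. For example, assembling $\langle u(\lambda;\mu),\varphi\rangle$ for a finite element basis costs $\mathcal O(1)$ sweeps.

**Lemma 3.6.** *Algorithm 3.4 costs at most $W(\nu)$ sweeps and $W(\nu)\nu^{-d/4}$ further operations, where*

$$W(\nu)=\exp\big(c\sqrt{\ell\log\ell}\,\big),\qquad\ell=3+\log(3/\nu). \tag{15}$$

*In particular, $W(\nu)=\nu^{-o(1)}$ as $\nu\to0$.*

*Proof.* The component of $\nabla G_i(p)$ that belongs to a basis function $\psi\in P_\pi$ requires the integrals

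$$\int(y-LBp^i)\,L(\chi_\pi\psi)\qquad\text{and}\qquad\sum_{\pi'\succeq\pi,\ |\pi'|=m}\int\chi_{\pi'}\,u(\lambda+B_{\pi'}p;\mu)\,\psi .$$

Fewer than $2^{dm+1}$ chains are involved at any point. Hence one gradient costs $c^m$ sweeps and, by (12), $c^m\nu^{-d/4}$ further operations. The same bounds hold for setting up the chains and the orthonormal bases.

We have $K\le c^me^{\ell/m}$, and the numbers $m$, $\log\Lambda$, $\log n$, and $\log(1/\epsilon)$ are all at most $c\ell$. By Lemma 3.3, each of the $K$ steps needs at most $(c\ell^2)^{(d+2)m}$ gradients. The product of these factors is bounded by $\exp(\ell/m+cm\log\ell)$, and the choice of $m$ in (11) gives (15). ∎

## 4 A pathfollowing method

We use a simplified Newton step for (3), in which $u'(\lambda;\mu)$ is replaced by its upper bound $1/\nu$. Given $v=(y,\lambda)\in Z$, the exact step is $\Delta v=\hat v-v$, where $\hat v=(\hat y,\hat\lambda)\in X\times X$ solves

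$$\hat y+L\hat\lambda=y_d,\qquad L\hat y-\frac1\nu\hat\lambda=u(\lambda;\mu)-\frac1\nu\lambda. \tag{16}$$

These equations state that $\hat v\in\mathcal A$ and $\hat v-v+\nabla E_\mu(v)\perp TX$. Thus $\hat v$ is the orthogonal projection of $v-\nabla E_\mu(v)$ onto $\mathcal A$, and (16) is uniquely solvable.

For a tolerance $0<\delta\le1/4$ and a radius $r>0$ we define the neighborhood

$$\mathcal U_\mu(r)=\{v\in Z:\ N_\mu(v)\le r,\ \operatorname{dist}_\mu(v,\mathcal A)\le4\delta r\}.$$

We accept as an inexact solution of (16) any $w\in Z$ with

$$\|w-\hat v\|_\mu\le\delta\max(\|\Delta v\|_\mu,\,r). \tag{17}$$

Either a relative or an absolute error bound is therefore sufficient.

**Algorithm 4.1.**

select $\rho>0$, $\delta>0$, $0<\sigma<1$, $0<\mu^0\le1$, and $v^0\in\mathcal U_{\mu^0}(\rho\sqrt{\mu^0})$

For $k=0,1,\dots$

- compute $w^k$ satisfying (17) for $v=v^k$, $\mu=\mu^k$, and $r=\rho\sqrt{\mu^k}$
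- $v^{k+1}=C_{\mu^k}(w^k)$
- $\mu^{k+1}=\sigma\mu^k$

**Remark 4.2.** A valid start for all data is $\mu^0=1$, $v^0=(0,Sy_d)$, and $\rho=\|S\|_{L^2\to L^2}|\Omega|^{1/2}$. Indeed, $v^0\in\mathcal A$, and with $u=u(Sy_d;1)$ we have for all $\xi\in X$

$$E_1(v^0+T\xi)-E_1(v^0)\ge\tfrac12\|L\xi\|^2+\langle Su,L\xi\rangle\ge-\tfrac12\rho^2 .$$

We first consider one step at fixed $\mu$.

**Lemma 4.3.** *There are constants $\kappa\ge1/2$ and $\delta>0$ with $\kappa+4\delta<1$, depending only on $\Omega$ and $L$, such that the following holds for all $r>0$. If $v\in\mathcal U_\mu(r)$ and $w$ satisfies (17), then*

$$N_\mu(C_\mu(w))\le\kappa r,\qquad\operatorname{dist}_\mu(C_\mu(w),\mathcal A)\le2\delta r .$$

*In particular, $C_\mu(w)\in\mathcal U_\mu(\kappa r)$.*

*Proof.* Let $\gamma=\|\Pi g(v)\|_\mu$ and $\bar v=v-\Pi g(v)$. Then $\gamma\le r$ by (4), and $N_\mu(\bar v)^2\le r^2-\gamma^2$ by (7). The description of $\hat v$ as a projection shows that $\|\hat v-\bar v\|_\mu=\operatorname{dist}_\mu(v,\mathcal A)\le4\delta r$. Consequently,

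$$\|\Delta v\|_\mu\le2r,\qquad N_\mu(\hat v)\le2r,\qquad\|w-\hat v\|_\mu\le2\delta r. \tag{18}$$

Since $\hat v\in\mathcal A$ and $C_\mu(w)-w\in TX$, the bound on the distance follows.

From $\|w-\bar v\|_\mu\le6\delta r$, (5), and the Lipschitz continuity of $g$ we obtain

$$N_\mu(w)^2\le r^2-\gamma^2+21\delta r^2,\qquad\|\Pi g(w)\|_\mu\le2\gamma+6\delta r .$$

Let $\xi=\lambda_\mu-\hat\lambda$, so that $\hat v+T\xi=v(\mu)$. By (4), (5), and (18),

$$\|L\xi\|=\|\hat y-y_\mu\|\le2r,\qquad N_\mu(w+T\xi)\le2\delta r .$$

For $0\le t\le1/2$, Lemma 3.5 and Young's inequality now give

$$N_\mu(C_\mu(w))^2\le(1-t)r^2-\tfrac12\gamma^2+ct\gamma r+c(t^2+\delta)r^2\le(1-t+c_1t^2+c_1\delta)\,r^2,$$

where $c_1\ge1$ depends only on $\Omega$ and $L$. We choose $t=1/(2c_1)$ and $\kappa=\sqrt{1-t/4}$, and then $\delta\le t/(4c_1)$ so small that $\kappa+4\delta<1$. ∎

Combining this contraction with Lemma 2.2 yields the main result.

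**Theorem 4.4.** *Let $\delta$ be as in Lemma 4.3. For every $\rho>0$ there are constants $\sigma\in[3/4,1)$ and $c_\rho$, depending only on $\Omega$, $L$, and $\rho$, such that the following holds for all $\alpha\in[0,1]$ and all $y_d\in L^2$. The iterates of Algorithm 4.1 satisfy $v^k\in\mathcal U_{\mu^k}(\rho\sqrt{\mu^k})$ with $\mu^k=\sigma^k\mu^0$, and*

$$\|y^k-y_0\|+\|\lambda^k-\lambda_0\|+\sqrt\alpha\,\|u(\lambda^k;\mu^k)-u_0\|\le c_\rho\sqrt{\mu^k}. \tag{19}$$

*With $\nu_k=\alpha+2\mu^k$, the exact solutions of the linear systems (16) satisfy in addition*

$$\nu_k^{1/4}\|\hat y^k-y_0\|_{H^1}+\|\hat\lambda^k-\lambda_0\|_{H^2}\le c_\rho\sqrt{\mu^k}. \tag{20}$$

*Step $k$ requires one inexact solution of (16), at most $W(\nu_k)$ sweeps, and at most $W(\nu_k)\nu_k^{-d/4}$ further operations, with $W$ given by (15).*

*Proof.* Write $\mu=\mu^k$, $\nu=\nu_k$, and $r=\rho\sqrt\mu$, and assume that $v^k\in\mathcal U_\mu(r)$. By Lemma 4.3 and (5) there is a $\tilde v\in\mathcal A$ with

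$$\|v^{k+1}-\tilde v\|_\mu\le2\delta r,\qquad N_\mu(\tilde v)\le(\kappa+2\delta)r .$$

Since $\|\cdot\|_{\sigma\mu}\le\sigma^{-1/2}\|\cdot\|_\mu$, we have $\operatorname{dist}_{\sigma\mu}(v^{k+1},\mathcal A)\le4\delta\sqrt\sigma\,r$. Applying (9) to $\tilde v$ and then (5), we find

$$\frac{N_{\sigma\mu}(v^{k+1})}{\sqrt\sigma\,r}\le\Big(\frac{(\kappa+2\delta)^2+6(1-\sigma)|\Omega|/\rho^2}{2\sigma-1}\Big)^{1/2}+\frac{2\delta}\sigma .$$

The right hand side involves neither $\alpha$ nor $\mu$ nor $y_d$, and it tends to $\kappa+4\delta<1$ as $\sigma\to1$. We fix $\sigma\in[3/4,1)$ such that it is at most 1. Then $v^{k+1}\in\mathcal U_{\sigma\mu}(\rho\sqrt{\sigma\mu})$, and the first claim follows by induction.

Next let $v\in\mathcal U_\mu(r)$ for any $r>0$, and let $(\tilde y,\tilde\lambda)$ be its projection onto $\mathcal A$. Then $\|\lambda-\tilde\lambda\|\le\sqrt3\,r$, $\|\tilde y-y_\mu\|\le2r$, and $\tilde\lambda-\lambda_\mu=S(y_\mu-\tilde y)$. Together with (4) this gives

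$$\|y-y_\mu\|+\|\lambda-\lambda_\mu\|+\sqrt\nu\,\|u(\lambda;\mu)-u_\mu\|\le cr. \tag{21}$$

Estimate (19) follows from (21), (8), and $\lambda_\mu-\lambda_0=S(y_0-y_\mu)$.

By (18), (4), and (8) we have $\|L(\hat\lambda^k-\lambda_0)\|=\|\hat y^k-y_0\|\le c_\rho\sqrt\mu$. Estimate (8) and $|u_\mu-u_0|\le2$ imply $\nu\|u_\mu-u_0\|^2\le9\mu|\Omega|$. Since $L\hat y^k=u(\lambda^k;\mu)+(\hat\lambda^k-\lambda^k)/\nu$, we conclude from (18) and (21) that

$$\|L(\hat y^k-y_0)\|\le c_\rho\sqrt{\mu/\nu}. \tag{22}$$

The inequality $\|z\|_{H^1}^2\le c\|z\|\,\|Lz\|$ for $z\in X$ now yields (20). The bounds on the effort are those of Lemma 3.6. ∎

For $\alpha=0$, estimate (19) says nothing about the control. A nearly optimal control is obtained by a few more steps at the final value of $\mu$.

**Corollary 4.5.** *For all $\alpha\in[0,1]$, $y_d\in L^2$, and $0<\varepsilon\le1/2$, an admissible control $u$ with $j(u)-j(u_0)\le c\varepsilon$ is obtained from the starting value of Remark 4.2 in at most $c\log(1/\varepsilon)$ steps. Each step consists of one inexact solution of (16), at most $W(\alpha+\varepsilon)$ sweeps, and at most $W(\alpha+\varepsilon)(\alpha+\varepsilon)^{-d/4}$ further operations.*

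*Proof.* Run Algorithm 4.1 until $\mu\le\varepsilon$ for the first time. Then $\mu\ge3\varepsilon/4$, so that $\nu\ge\alpha+\varepsilon$ throughout. Keeping $\mu$ fixed, repeat the step of Lemma 4.3, replacing $r$ by $\kappa r$ each time, until $r\le\mu$. Both phases take at most $c\log(1/\varepsilon)$ steps.

Let $u=u(\lambda;\mu)$ for the final iterate. The gradient of $j$ at $u$ is

$$(\alpha u-\lambda)+(\lambda-\lambda_\mu)+SS(u-u_\mu).$$

Using (10), Young's inequality, and (21), we get

$$\begin{aligned}j(u)-j(u_0)&\le\langle\nabla j(u),u-u_0\rangle-\tfrac12\|S(u-u_0)\|^2\\
&\le\mu|\Omega|+2|\Omega|^{1/2}\|\lambda-\lambda_\mu\|+\tfrac12\|S(u-u_\mu)\|^2\\
&\le c\,(\mu+r+r^2/\nu)\le c\varepsilon. \qquad∎\end{aligned}$$

**Remark 4.6.** For $\alpha>0$, the total number of linear solves and sweeps is $\alpha^{-o(1)}\log(1/\varepsilon)$ as $\alpha\to0$. For $\alpha=0$ it is $\varepsilon^{-o(1)}$, and the optimal control may have singular parts. These bounds concern the modified method. We make no claim that the pure Newton iteration of [21] converges uniformly in $\alpha$.

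## 5 Finite element discretization

Although $E_\mu$ restricted to $\mathcal A$ is a fourth order energy, condition (17) involves only $L^2$-norms and can be met by $H^1$-conforming elements. Let $V_h\subset H_0^1$ be a finite element space whose Ritz projection $R_h$ for $L$ satisfies

$$\|z-R_hz\|\le c_Rh^2\|z\|_{H^2}\qquad\text{for all }z\in X .$$

**Lemma 5.1.** *In the setting of Theorem 4.4, the Galerkin solution $w_h\in V_h\times V_h$ of (16) in step $k$ exists, is unique, and satisfies*

$$\|w_h-\hat v^k\|_{\mu^k}\le c_\rho c_R(1+\|y_d\|)\,\frac{h^2}{\sqrt{\nu_k}},$$

*after enlarging $c_\rho$ if necessary. Hence (17) holds for $h\le h_*(\mu^k\nu_k)^{1/4}$, where $h_*>0$ is independent of $\alpha$ and $k$.*

*Proof.* We drop the index $k$. Let $e=(e_1,e_2)=w_h-R_h\hat v$ and $z=\hat v-R_h\hat v$. By the definition of $R_h$, for all $\varphi_1,\varphi_2\in V_h$,

$$\langle e_1-z_1,\varphi_1\rangle+\langle Le_2,\varphi_1\rangle=0,\qquad\langle Le_1,\varphi_2\rangle-\frac1\nu\langle e_2-z_2,\varphi_2\rangle=0,$$

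where $L$ is understood in the weak sense. Testing with $\varphi_i=e_i$ and subtracting gives $\|e\|_\mu\le\|z\|_\mu$. The same computation for the homogeneous system shows unique solvability. Finally, (22) implies $\|\hat y\|_{H^2}\le c_\rho$, and then $\|\hat\lambda\|_{H^2}\le c\|y_d-\hat y\|\le c_\rho(1+\|y_d\|)$. The assumption on $R_h$ completes the proof. ∎

With this choice every $w^k$ is a finite element function, so the multilevel corrections do not accumulate in the representation of the iterates. Moreover, $(\mu\nu)^{1/4}\le c\,\nu^{1/4}$. Up to a constant factor, the finest level of the correction is thus never finer than the mesh in Lemma 5.1.

## Conclusion

For the model problem (1), a multilevel correction makes control reduced pathfollowing converge at a linear rate independent of the regularization parameter and the desired state, including the unregularized case. The overhead per step grows more slowly than any power of $1/(\alpha+\mu)$. The bound is asymptotic: its constants are large, quadrature and rounding errors have not been analyzed, and the method has not been tested numerically.
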